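# The $n^{-3/4}$ limit of seminorm penalties on a histogram log-density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histogram trend filtering fits a Poisson model to bin counts while penalizing a seminorm of the log-density. We determine how much can be gained by replacing its penalty with any other seminorm. We consider $n$ observations, on the order of $n^{1/s}$ equal bins with $2<s<4$, and Kullback–Leibler loss between bin probabilities. Take a sufficiently large ball of densities with $\beta\ge3$ bounded derivatives, which may vanish and may jump at one known point. We show that every seminorm fixed in advance has worst-case loss of order at least $n^{-3/4}$, however large $\beta$ is, even if an oracle tunes it after seeing the data. The jump can be removed if the derivative bounds may grow like powers of $\log n$. On the fixed ball, an explicit seminorm attains $n^{-3/4}$, while a convex program on the density scale attains $n^{-\beta/(\beta+1)}\log n$ from the same counts. Finally, for $s\le3$ we give a single quadratic density at which optimally tuned histogram trend filtering of order $k\ge1$ has loss $n^{-(6k+6)/(8k+9)}$, up to a logarithmic factor.

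## 1 Introduction

### 1.1 Smoothing on the logarithmic scale

Suppose that $y_1,\dots,y_n$ are independent draws from a density $f$ on $[0,1]$. A standard way to estimate $f$ is to maximize the likelihood with a roughness penalty on $\log f$. The problem is convex and its solution is positive. Padilla and Scott (2015) proposed a fast version of this method, histogram trend filtering, which bins the data and places an $\ell_1$ penalty on differences of the log-density. Their aim was an estimator that adapts to the smoothness of $f$.

Their Kullback–Leibler bound decays more slowly than $n^{-1/2}$. Later work on related estimators gives rates approaching $1/n$ as $\log f$ becomes smoother. One might hope that a well-designed penalty would do the same as $f$ becomes smoother. The logarithm of a smooth density is singular at its zeros, but isolated singularities are exactly what sparse penalties handle well in regression.

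We show that no such penalty exists among seminorms. In the setting of Section 1.2, with on the order of $n^{1/s}$ bins and $2<s<4$, our findings are as follows.

1. On sufficiently large smoothness balls that allow zeros and one known jump, every seminorm has worst-case Kullback–Leibler loss of order at least $n^{-3/4}$, under any tuning rule.
2. Given three bounded derivatives, this order is attained, with no logarithmic factor.
3. The limit is caused by penalizing the logarithm. Given four or more derivatives, the same counts and the same likelihood support a polynomially faster rate.

The seminorm in the first statement is arbitrary. It may depend on $n$ and on the class of densities, and it need not be local, translation invariant or computable.

### 1.2 Penalized log-histograms

Partition $[0,1]$ into $D=D_n$ equal bins $I_j$, with midpoints $\xi_j$ and counts $x_j$. We make the following assumption throughout.

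**Assumption 1.** $D_n$ is even and $D_n\asymp n^{1/s}$ for a fixed $s\in(2,4)$.

Padilla and Scott recommend $s>2$ and take $s=2.5$ by default.

For vectors in $\mathbb R^D$ write
$$\langle u,w\rangle=\frac1D\sum_ju_jw_j,\qquad \langle u\rangle=\langle u,1\rangle,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_F^2=\langle F,u^2\rangle .$$
Operations on vectors act coordinatewise. When a function is used as a vector, it is evaluated at the midpoints. The histogram is $z_j=Dx_j/n$, and its mean is $\bar f_j=D\int_{I_j}f$.

A *penalty* is a seminorm $J$ on a linear subspace $V\subset\mathbb R^D$ that contains the constants, with $J(1)=0$. Neither $J$ nor $V$ may depend on the data. For $\tau\ge0$, let $\hat f_\tau=e^{\hat g}$, where $\hat g$ solves
$$\underset{g\in V}{\text{minimize}}\quad \langle e^g\rangle-\langle z,g\rangle+\tau J(g). \tag{1}$$
The solution is unique when it exists. Infima over $\tau$ range over the values for which it exists. With $v=z-\hat f_\tau$, the optimality conditions give
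$$\tau\{J(\hat g)-J(g')\}\le\langle v,\hat g-g'\rangle,\qquad |\langle v,g'\rangle|\le\tau J(g')\qquad\text{for all }g'\in V. \tag{2}$$
In particular $\langle v\rangle=0$, so $\langle\hat f_\tau\rangle=1$.

Histogram trend filtering of order $k$ is the case $V=\mathbb R^D$ and
$$J_k(g)=D^k\sum_j|(\Delta^{(k+1)}g)_j|,$$
where $\Delta^{(k+1)}$ takes differences of order $k+1$. A fit with penalty $J^p$, $p\ge1$, or with constraint $J\le t$, $t>0$, solves (1) for a data-dependent $\tau$. Hence the solution paths of (1) include all the penalties $\|\Delta^{(k+1)}g\|_q^p$ with $p,q\ge1$. They also include binned logsplines, P-splines, quadratic penalties and lasso penalties in any fixed dictionary, provided the intercept is free.

We measure error by
$$K(a,b)=\langle a\log(a/b)-a+b\rangle,\qquad H^2(a,b)=\|\sqrt a-\sqrt b\|^2 .$$
Thus $K(\bar f,\hat f_\tau)$ is the divergence between the true and fitted bin probabilities, which is the loss in Theorem 6 of Padilla and Scott. We will use the scalar inequalities
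$$(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b\le C\{1+\log_+(a/b)\}(\sqrt a-\sqrt b)^2. \tag{3}$$

## 2 Connections with previous work

Penalizing the log-density was studied by Silverman (1982). Eilers and Marx (1996) applied difference penalties to a Poisson model for histogram counts, and Koenker and Mizera (2007) developed total variation penalties.

Convergence theory for these methods generally assumes that $\log f$ is regular. This is so in Barron and Sheu (1991), and in the analysis of penalized splines by Huang and Su (2021). For total variation penalties, Bassett and Sharpnack (2019) obtain the minimax Hellinger rate at order zero. Hou et al. (2026) give the Kullback–Leibler rate
$$n^{-(2k+2)/(2k+3)} \tag{4}$$
for a constrained logspline estimator when $(\log f)^{(k)}$ has bounded variation. Ki, Kim and Guntuboyina (2026) bound only the positive variation of $(\log f)'$, and obtain $n^{-4/5}$ up to a logarithm under a moment condition. None of these hypotheses allows a zero inside the support.

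Small densities are known to change the problem. Birgé (1986) showed that minimax Hellinger rates depend on whether the density is bounded below. Sardy and Tseng (2010) observed that logarithmic penalties smooth unevenly, and penalized $f$ itself. Sadhanala et al. (2022) identify vanishing variance as a difficulty for trend filtering of natural parameters. Ivanoff, Picard and Rivoirard (2016) treat unequal Poisson variances with data-dependent lasso weights. Our lower bound shows that no fixed choice of weights or dictionary removes the difficulty.

The closest lower bounds that we know concern regression. Zhang, Wainwright and Jordan (2017) prove slow rates for coordinate-separable penalties under a constructed design. Bellec (2018) bounds the error of convex penalties from below through a noise barrier and a large-signal bias. The conflict between removing noise and preserving signal also underlies our argument. The new step is a way to compare fits at *different* densities, which controls a seminorm without any knowledge of its structure. We know of no earlier lower bound that covers all seminorm penalties on a log-density.

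## 3 Main results

### 3.1 A lower bound for every penalty

For an integer $\beta\ge1$ and $L\ge1$, let $\mathcal H^\beta(L)$ be the set of densities with the following property. On each of $[0,1/2]$ and $(1/2,1]$, the density agrees with a nonnegative $C^\beta$ function on $\mathbb R$ whose derivatives of orders $0,\dots,\beta$ are bounded by $L$. The possible jump is at a known location, so a penalty can be designed to leave it free.

**Theorem 1.** *Under Assumption 1, there are constants $c>0$ and $L_1,L_2,\dots$, and finite sets of densities $\mathcal F_n^A$ and $\mathcal F_n^B$, such that for either choice of $\mathcal F_n$,*
$$\inf_J\ \max_{f\in\mathcal F_n}\ \mathrm P_f\Big\{\inf_{\tau\ge0}K(\bar f,\hat f_\tau)\ge c\,n^{-3/4}\Big\}\longrightarrow1 .$$
*The outer infimum is over all penalties. The two sets have the following regularity.*

**Part A.** *$\mathcal F_n^A\subset\mathcal H^\beta(L_\beta)$ for every $\beta$.*

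**Part B.** *Every member of $\mathcal F_n^B$ is infinitely differentiable on $[0,1]$, and $\mathcal F_n^B\subset\mathcal H^\beta(L_\beta\log^\beta n)$ for every $\beta$.*

The infimum over $\tau$ is inside the probability. The result therefore covers information criteria, cross-validation, and rules that know $f$. It also holds for the continuous divergence from $f$ to the step function with heights $\hat f_\tau$, since that divergence is at least $K(\bar f,\hat f_\tau)$.

### 3.2 A penalty that attains the bound

Group the bins in each half of $[0,1]$ into consecutive blocks, each of length between $n^{-1/4}$ and $2n^{-1/4}$. Let $V$ consist of the vectors that are affine on every block, and set
$$J(g)=\max_jg_j-\min_jg_j. \tag{5}$$

**Theorem 2.** *Under Assumption 1, for each $L$ there is a constant $C$ such that the following holds for all large $n$ and all $t\ge1$. With penalty (5) and $\tau=tn^{-3/4}$,*
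$$\sup_{f\in\mathcal H^3(L)}\mathrm P_f\big\{K(\bar f,\hat f_\tau)>Ctn^{-3/4}\big\}\le C/t .$$

Thus, for every $\beta\ge3$ and $L\ge L_\beta$, the best worst-case rate in probability available from (1) on $\mathcal H^\beta(L)$ is exactly $n^{-3/4}$. Derivatives beyond the third do not improve it.

### 3.3 Smoothing on the density scale

Let $\tilde f$ maximize $\langle z,\log w\rangle$ over the closure of $\{\bar f:f\in\mathcal H^\beta(L)\}$. This is a convex program with the same binned likelihood. Define
$$r_n=L^{1/(\beta+1)}n^{-\beta/(\beta+1)},\qquad \check f=\frac{\tilde f+r_n}{1+r_n}.$$

**Proposition 3.** *For $n\ge2$ and $1\le L\le n$, with $C$ depending only on $\beta$,*
$$\sup_{f\in\mathcal H^\beta(L)}\mathrm P_f\{K(\bar f,\check f)>Cr_n\log n\}\le e^{-nr_n}.$$

This is a standard bracketing bound in the manner of Wong and Shen (1995), included as a benchmark. It shows that every estimator of the form (1) is polynomially suboptimal on $\mathcal H^\beta(L)$ for fixed $\beta\ge4$ and $L\ge L_\beta$. Since $\beta$ is arbitrary, both families in Theorem 1 can be estimated at rate $n^{-1+\delta}$ for any $\delta>0$.

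## 4 Examples and discussion

### 4.1 Histogram trend filtering at a quadratic density

The hard density in Theorem 1 depends on $n$ and on the penalty. For histogram trend filtering itself, one fixed density suffices, and the rate is strictly slower than $n^{-3/4}$.

**Theorem 4.** *Let $f(y)=12(y-1/2)^2$, let $J=J_k$ with $k\ge1$ fixed, and let Assumption 1 hold with $2<s\le3$. Put $R_n=n^{-(6k+6)/(8k+9)}$. There is a constant $C$ such that, with probability tending to one,*
$$\frac{R_n}{\log n}\le\inf_{\tau\ge0}H^2(\bar f,\hat f_\tau)\le\inf_{\tau\ge0}K(\bar f,\hat f_\tau)\le CR_n\log n .$$

The table compares this exponent with the one in (4).

| Order | $k=1$ | $k=2$ | $k=3$ | limit |
|---|---|---|---|---|
| Regular log-density, (4) | $4/5$ | $6/7$ | $8/9$ | $1$ |
| Quadratic density, Theorem 4 | $12/17$ | $18/25$ | $8/11$ | $3/4$ |

### 4.2 Why sparsity does not help

The following informal account may help in reading the proof of Theorem 1. Put $h=n^{-1/4}$ and consider a dip of the form $A\{\epsilon^2+(y-a)^2\}$. Its central part has mass of order $A\epsilon^3$.

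On the logarithmic scale, the shape of the dip does not depend on $A$. Its contribution to the likelihood does. If an estimator resolves dips for small $A$, then the penalty must charge very little for them. Once we know that changing $A$ is also cheap, the same dips are cheap at $A=1$.

An accurate estimator therefore leaves features of width $h$ almost unpenalized at every location. Where the density is flat, it then fits noise in about $1/h$ directions. This costs $1/(nh)=n^{-3/4}$.

### 4.3 Scope of the lower bound

Theorem 6 of Padilla and Scott adds the constraint $|g_j|\le n^b$ to (1). For $b\ge1/4$, Theorem 1 also holds for this version, as noted at the end of its proof.

Theorem 1 concerns Kullback–Leibler loss. By (3), it gives a Hellinger bound of order $n^{-3/4}/\log n$ for fits bounded below by a fixed power of $1/n$. We do not claim a Hellinger bound for all fits.

The proof uses both $s>2$ and the fact that $J$ is a seminorm. It does not cover unbinned estimators, one-sided shape constraints, or penalties whose form is selected from the data.

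## 5 Conclusion

With on the order of $n^{1/s}$ bins and $2<s<4$, redesigning the seminorm in histogram trend filtering can achieve the Kullback–Leibler rate $n^{-3/4}$ on the classes $\mathcal H^\beta(L)$ with $\beta\ge3$. For large $L$ it can achieve nothing faster. Using further smoothness near zeros requires a different kind of method. Smoothing on the density scale is one such method. It would be interesting to know whether an asymmetric convex penalty on the logarithm is another.

## A Proof of technical results

Constants $C$ may change from line to line, and $n$ is always sufficiently large. Put
$$h=n^{-1/4},\qquad \rho(t)=\min(t^2,|t|),\qquad \Lambda(t)=e^t-1-t .$$
We use the bounds $\rho\le C\Lambda$, $\rho(a+b)\le4\rho(a)+4\rho(b)$ and $\rho(ab)\le\max(1,a^2)\rho(b)$, and the identity $K(F,Fe^u)=\langle F,\Lambda(u)\rangle$.

### A.1 An auxiliary lemma

**Lemma 5.** *Fix $c_0,C_0>0$ and suppose that $\bar f\le C_0$.*

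*(a) If $H^2(\bar f,\hat f)\le1/D$, then $\|\hat f-\bar f\|^2\le CH^2(\bar f,\hat f)$.*

*(b) Let $W$ be a nonrandom $r$-dimensional space of vectors supported on $\{\bar f\ge c_0\}$, with orthogonal projection $\Pi_W$. Then $\|\Pi_W(z-\bar f)\|^2\ge c_0r/(2n)$ with probability $1-O(1/r)$.*

*Proof.* In (a), every coordinate satisfies $|\hat f_j^{1/2}-\bar f_j^{1/2}|\le1$. So $\hat f$ is bounded, and the claim follows.

In (b), write $\Pi_W(z-\bar f)=n^{-1}\sum_iY_i$ with independent centred summands satisfying $\|Y_i\|^2\le D+C_0$. Their covariance $\Sigma$ on $W$ is given by $\langle w,\Sigma w\rangle=\|w\|_{\bar f}^2-\langle\bar f,w\rangle^2$. Thus its operator norm is at most $C_0$, and $\operatorname{tr}\Sigma\ge c_0r-C_0$. The variable $n^{-1}\|\sum_iY_i\|^2$ has mean $\operatorname{tr}\Sigma$ and variance at most
$$n^{-1}\mathrm E\|Y_1\|^4+2\operatorname{tr}\Sigma^2\le C\operatorname{tr}\Sigma .$$
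Apply Chebyshev's inequality. ∎

### A.2 Proof of Theorem 1

Set
$$\gamma=1-2/s\in(0,1/2),\qquad \kappa=h^{2+\gamma},\qquad \ell=\log(1/\kappa).$$
Then $D\asymp h^{-2+2\gamma}$, and both $Dh$ and $n\kappa/D$ grow polynomially in $n$.

Call a quantity *negligible* if it is $O(h^{5/2+\gamma/4}\log^Cn)$, uniformly over all choices below. Write $a\approx b$ if $a-b$ is negligible. The constant $c\le1$ of the theorem will be chosen last, and no other constant depends on it.

**The test densities.** We define *test functions* $G$ of two kinds. The set $\mathcal F_n$ consists of the densities $f_G\propto e^G$. Call $[0,1/3]$ and $[2/3,1]$ the *plateaus*.

In Part A let $S=1_{(1/2,1]}$, and call $S$ the only *staircase*.

In Part B fix an integer $M\ge10/\gamma$. Fix smooth nondecreasing functions $S_1,\dots,S_{2M}$ that rise from $0$ to $1$ on successive disjoint subintervals of $(1/3,2/3)$. A *staircase* is a sum $\sum_{i=i_1}^{i_2}b_iS_i$ with every $b_i\in\{1,2\}$. Put
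$$U=\sum_{i\le M}S_i,\qquad U'=\sum_{i>M}S_i,\qquad S=U/M .$$

In both parts, the test functions of the first kind are $tT$, where $T$ is a staircase and $t$ is a nonzero integer with $|t|\,T(1)\le\ell$.

For the second kind, fix a smooth $\chi$ with values in $[0,1]$, supported in $[-1/10,1/10]$ and equal to one on $[-1/20,1/20]$. The *centres* are the points $a\in10h\mathbb Z$ that lie in $[1/9,2/9]\cup[7/9,8/9]$. Let $S_a$ be whichever of $S$ and $1-S$ equals one at $a$. Let $\epsilon_i=2^ih$ for $0\le i\le i_*$, where $\epsilon_{i_*}\in(1/2,1]$. Define
$$d_{a,i}(y)=\chi(y-a)\log\{\epsilon_i^2+(y-a)^2\},\qquad A_i=\min(1,\kappa\epsilon_i^{-3}),$$
$$G_{a,i}=d_{a,i}+(\log A_i)S_a .$$
Note that $A_0=A_1=1$, $1\le A_i/A_{i+1}\le8$, and $A_i\epsilon_i^3\le\kappa\le A_i\epsilon_i^2$.

The function $e^{d_{a,i}}$ equals $\epsilon_i^2+(y-a)^2$ near $a$ and is comparable to it on $[0,1]$. Its derivatives of each order are bounded uniformly in $a$, $i$ and $n$. Also $\int e^G\asymp\max e^G$ for every test function. This proves the regularity claims in Parts A and B. It also shows that
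$$\kappa/C\le f_G\le C,$$
and that $f_G$ is at least some constant $c_0>0$ on one whole plateau.

Let $F=F_G$ be the vector of midpoint values of $f_G$. Within each bin, $G'^2+|G''|\le C\omega$, where
$$\omega=\log^2n+\{\epsilon_i^2+(y-a)^2\}^{-1}$$
and the second term is omitted for the first kind. Since $\omega=o(D^2)$, Taylor's formula gives $|\bar f/F-1|\le C\omega/D^2$. For the second kind we have $F\le C\{\epsilon_i^2+(y-a)^2\}$. Hence in all cases
$$\tfrac12\le\bar f/F\le2,\qquad \|\bar f/F-1\|_F^2\le CD^{-4}(\log^4n+h^{-1})=o(h^3). \tag{6}$$

**Choosing one fit for each density.** Put $\phi_{a,i}=d_{a,i}-d_{a,i+1}$, with $d_{a,i_*+1}=0$. The *increments* of $G$ are $S$ in Part A, the functions $S_i$ and $1-S_i$ in Part B, and also $\phi_{a,i}$ when $G=G_{a,i}$. They are uniformly bounded, and each $G$ has a bounded number of them.

Call a sample from $f_G$ *typical* if
$$z\le2\bar f,\qquad \|(z-\bar f)/F\|_F^2\le\frac Dn\log n,\qquad |\langle z-\bar f,\phi\rangle|\le h^{3/2}\|\phi\|_F \tag{7}$$
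for every increment $\phi$. By the inequalities of Chernoff, Markov and Chebyshev respectively, a sample is typical with probability $1-o(1)$, uniformly in $G$.

Suppose that the theorem fails. Then for some $\eta>0$ and infinitely many $n$, there is a penalty with the following property. Under every $f_G$, with probability at least $\eta$, some $\tau$ gives $K(\bar f,\hat f_\tau)<ch^3$.

For each $G$, select one such $\tau$ for each count vector in this event, and take a median of $\tau$ conditional on the event. Let $\tau_*$ be the smallest of these medians, and let it be attained at $G_*$.

For each $G$ there is then a typical sample whose selected $\tau$ is at least $\tau_*$. Fix one such sample. Write its fitted log-density and its cost as
$$\hat g[G]=\log F_G+u[G],\qquad N[G]=\tau_*J(\hat g[G]).$$
These objects are nonrandom from now on. We have $\Lambda(t+b)\le C\{\Lambda(t)+b^2\}$ for $|b|\le\log2$, and every fitted density is at most $D$. Together with (6), this gives
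$$\langle F_G,\Lambda(u[G])\rangle\le Cch^3,\qquad \max u[G]\le C\log n. \tag{8}$$
Since $Dh^3\to0$, on any set of bins where $F_G$ is bounded below by a constant we also have
$$|u[G]|\le1,\quad\text{and the restriction of }u[G]\text{ has squared norm at most }Ch^3. \tag{9}$$

**Lemma 6.** *Let $G$ be a test function, $F=F_G$ and $\Gamma=h^{-\gamma/2}\log n$. Suppose that $g'\in V$ equals $G+b\phi+w$ up to an additive constant, where $|b|\le2\ell$, the function $\phi$ is zero or an increment of $G$, and*
$$\|\phi\|_F^2\le\Gamma\kappa,\qquad \langle F,\rho(w)\rangle\le\Gamma h^3,\qquad \max w\le\Gamma .$$
*Then $N[G]$ is at most $\tau_*J(g')$ plus a negligible quantity.*

*Proof.* Let $u=u[G]$, and let $v$ be the residual of the fixed fit. By (2), $\langle v\rangle=0$ and $\tau\ge\tau_*$,
$$N[G]-\tau_*J(g')\le\max\{0,\langle v,u-w-b\phi\rangle\}.$$
Write $v=(z-\bar f)+(\bar f-F)-F(e^u-1)$, and let $B=\{u>2\}$. By (8),
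$$\|(e^u-1)1_{B^c}\|_F^2+\langle Fe^u,1_B\rangle\le Ch^3 .$$
Combining this with (6) and (7) gives $|\langle v,\phi\rangle|\le Ch^{3/2}\|\phi\|_F+Ch^3$. So the term $b\phi$ contributes a negligible amount.

Off $B$ we have $|v|\le8F$ and $\|(v/F)1_{B^c}\|_F\le Ch^{1+\gamma}\sqrt{\log n}$. Also $\langle F,\rho(u-w)\rangle\le C\Gamma h^3$. Use Cauchy–Schwarz where $|u-w|\le1$, and the bound $|v|\le8F$ elsewhere. This gives
$$|\langle v,(u-w)1_{B^c}\rangle|\le Ch^{5/2+\gamma}\sqrt{\Gamma\log n}+C\Gamma h^3,$$
which is negligible.

On $B$ we have $z\le4F<Fe^u$, so $v<0$. There $v(u-w)=|v|(w-u)\le\Gamma Fe^u$, and the contribution of $B$ is at most $C\Gamma h^3$. ∎

**Step 1: homogeneity.** We claim that for every test function of the first kind,
$$N[tT]\approx|t|\,N[T]. \tag{10}$$
Let $t,t'$ be admissible consecutive integers of the same sign, or let $\{t,t'\}=\{1,-1\}$. Then $F_{tT}\asymp F_{t'T}$. Apply Lemma 6 with
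$$G=tT,\qquad g'=(t/t')\hat g[t'T],\qquad \phi=0,\qquad w=(t/t')u[t'T].$$
Its conditions follow from (8), and from (9) when the signs differ. Interchanging $t$ and $t'$ shows that $N[tT]/|t|\approx N[t'T]/|t'|$. There are $O(\log n)$ such links, so (10) follows.

**Step 2: changes of level are cheap.** In Part A, take $t=\lfloor\ell\rfloor$, $G=-tS$ and $g'=0=G+tS$. Since $\|S\|_F^2\le C\kappa$, Lemma 6 gives $N[-tS]\approx0$. By (10), $N[S]\approx0$.

In Part B, let $T$ be a staircase with more than $M$ steps, and obtain $T'$ by deleting its last step $b_iS_i$. Take $t=\lfloor\ell/T(1)\rfloor$, so that $e^{2t}\le h^{-5/M}\le h^{-\gamma/2}$.

The densities $F_{-tT}$ and $F_{-tT'}$ are within a factor $Ce^{2t}$ of one another. Both are at most $Ce^{2t}\kappa$ on the support of $S_i$. So Lemma 6 applies with $\phi=S_i$, with either test function as $G$ and the fit of the other as $g'$. It yields $N[-tT]\approx N[-tT']$, and (10) then gives $N[T]\approx N[T']$.

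The same holds if we delete the first step instead. In that case use $+tT$ and the increment $1-S_i$. Repeated deletions now give
$$N[U]\approx N[U+U']\approx N[U']\approx N[2U+U']\approx N[2U]\approx2N[U].$$
Therefore $N[U]\approx0$.

Let $\sigma=\hat g[S]$ in Part A, and $\sigma=\hat g[U]/M$ in Part B. By (9), in both cases
$$\sigma\in V,\qquad \tau_*J(\sigma)\approx0,\qquad \sigma=S+e+\text{const},\qquad |e|\le1,\qquad \|e\|^2\le Ch^3. \tag{11}$$
Put $\sigma_a=\sigma$ if $S_a=S$, and $\sigma_a=-\sigma$ otherwise.

**Step 3: dips are cheap.** Let $G=G_{a,i}$. On the support of $\phi_{a,i}$,
$$|\phi_{a,i}|\le\frac{C\epsilon_i^2}{\epsilon_i^2+(y-a)^2},\qquad F\le CA_i\{\epsilon_i^2+(y-a)^2\}.$$
Hence $\|\phi_{a,i}\|_F^2\le CA_i\epsilon_i^3\le C\kappa$. Apply Lemma 6 with $\phi=\phi_{a,i}$, $b=-1$ and
$$g'=\begin{cases}(\log A_{i_*})\,\sigma_a,&i=i_*,\\ \hat g[G_{a,i+1}]+\log(A_i/A_{i+1})\,\sigma_a,&i<i_*.\end{cases}$$
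The conditions on $w$ follow from (8), (11) and $F_{G_{a,i}}\asymp F_{G_{a,i+1}}$. Descending through the $O(\log n)$ values of $i$, we obtain $N[G_{a,i}]\approx0$ for all $a$ and $i$.

Recall that $A_0=A_1=1$, and define
$$\psi_a(y)=\chi(y-a)\log\frac{4h^2+(y-a)^2}{h^2+(y-a)^2},\qquad w_a=\psi_a+u[G_{a,1}]-u[G_{a,0}].$$
Up to a constant, $w_a$ equals $\hat g[G_{a,1}]-\hat g[G_{a,0}]$. Thus
$$w_a\in V,\qquad \tau_*J(w_a)\approx0. \tag{12}$$

**Step 4: the cheap vectors span many directions.** Choose a plateau on which $f_{G_*}\ge c_0$, and let $E$ be the set of bins contained in it. From now on, $a$ and $b$ range over the $m\asymp1/h$ centres in this plateau. Put $\tilde w_a=w_a1_E$. Off $E$, the function $\psi_a$ vanishes and both $F_{G_{a,0}}$ and $F_{G_{a,1}}$ are bounded below. By (9),
$$\|w_a-\tilde w_a\|\le Ch^{3/2}. \tag{13}$$

Let $\pi_b$ be the indicator of $\{|\xi_j-b|\le h\}$, scaled to have norm one. These vectors are orthonormal and supported in $E$. Consider the $m\times m$ matrix
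$$Q_{ba}=h^{-1/2}\langle\pi_b,\tilde w_a\rangle .$$

The contribution of $\psi_a$ to $Q_{ba}$ is $\sqrt2+o(1)$ times its average on the support of $\pi_b$. This average is at least $\log(5/2)$ when $b=a$, and at most $3/(9j)^2$ when $|b-a|=10jh$. So $\psi_a$ contributes at least $1$ to the diagonal entry of column $a$, and at most $1/5$ in total to its other entries.

Next let $u$ be $u[G_{a,0}]$ or $u[G_{a,1}]$. The corresponding density is at least $h^2/C$, so (8) gives $\langle\rho(u)\rangle\le Cch$. By Bessel's inequality, $u1_{\{|u|\le1\}}$ contributes a column of Euclidean norm at most $C\sqrt c$. Since $\max\pi_b\le h^{-1/2}$, the vector $u1_{\{|u|>1\}}$ contributes a column of $\ell_1$ norm at most $Cc$.

For small $c$ we therefore have $Q=Q_0+Q_1$, where $Q_0$ is diagonal with entries at least $1$, and every column of $Q_1$ has Euclidean norm at most $1/4$. At most $m/4$ singular values of $Q_1$ can exceed $1/2$. Hence there is a subspace of $\mathbb R^m$ of dimension at least $3m/4$ on which $|Q\alpha|\ge|\alpha|/2$, where $|\cdot|$ is the Euclidean norm. On this subspace, Bessel's inequality gives
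$$\Big\|\sum_a\alpha_a\tilde w_a\Big\|\ge h^{1/2}|\alpha|/2. \tag{14}$$
Let $W$ be the image of this subspace under $\alpha\mapsto\sum_a\alpha_a\tilde w_a$. It is nonrandom, is supported in $E$, and has dimension at least $3m/4$.

**Step 5: the estimator fits noise.** Draw a new sample from $f_{G_*}$. With probability at least $\eta/2-o(1)$, it is typical and has a selected $\tau\le\tau_*$. On this event, Lemma 5(a) and (7) give
$$\|\hat f_\tau-\bar f\|^2\le Cch^3,\qquad \|v\|\le Ch^{1+\gamma}\sqrt{\log n}.$$
By (2), (12) and (13), every $\langle v,\tilde w_a\rangle$ is negligible. Then (14) yields
$$\|\Pi_Wv\|\le2h^{-1/2}\sqrt m\,\max_a|\langle v,\tilde w_a\rangle|=o(h^{3/2}).$$
Since $z-\bar f=v+(\hat f_\tau-\bar f)$, we conclude that
$$\|\Pi_W(z-\bar f)\|^2\le\{Cc+o(1)\}h^3 .$$
By Lemma 5(b), the left side is at least $3c_0m/(8n)\asymp h^3$ with probability tending to one. This is a contradiction once $c$ is small enough. The choice of $c$ does not depend on $\eta$. ∎

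*The constrained version.* Suppose that a positive vector $\hat f$ satisfies $K(\bar f,\hat f)<ch^3$ at a test density. Then for every $j$,
$$\Lambda\{\log(\hat f_j/\bar f_j)\}\le CDh^3/\kappa=O(h^{-1+\gamma}).$$
So $\max_j|\log\hat f_j|=o(n^{1/4})$. For $b\ge1/4$, the constraint $|g_j|\le n^b$ is therefore inactive at any such fit, and the fit solves (1).

### A.3 Proof of Theorem 2

Constants here may depend on $L$. On either half of $[0,1]$ we have $\bar f_j=\varphi(\xi_j)$, where $\varphi$ is the moving average, over windows of length $1/D$, of the extension of $f$. It is nonnegative and obeys the same derivative bounds. Put $F=\varphi+h^3$ on each half. For a block $I$, let $\mu_I=\langle F,1_I\rangle\ge1/n$.

**Lemma 7.** *Let $g^*$ minimize $K(F,e^g)$ over $V$, and put $F^*=e^{g^*}$. Then $K(F,F^*)\le Ch^3$, and $F^*\asymp\mu_I/h$ on each block $I$.*

*Proof.* Work on one half. We begin with standard inequalities of Glaeser type for nonnegative functions. For $t>0$,
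$$0\le F\pm F't+F''t^2/2+Lt^3/6 .$$
Adding the two inequalities at $t=F^{1/3}$ gives $F''\ge-CF^{1/3}$. Put $r=|F''|+F^{1/3}$. The choice $t=\sqrt{F/r}$ gives $F'^2\le CFr$. Consequently
$$|(\log F)'|^2+|(\log F)''|\le Cr/F .$$

On the real interval occupied by a block, let $m=\min F\ge h^3$ and $a=\max(F'')_+$. There are two cases.

If $m\ge ah^2$, then $r/F\le C(a/m+m^{-2/3})\le Ch^{-2}$, so $F\asymp m$ on the block. The affine Taylor approximation to $\log F$ has error at most $Ch^2(a/m+m^{-2/3})\le C$. Its contribution to the divergence is at most $Ch(a^2h^4/m+h^3)$.

If $m<ah^2$, then $a>h$ and $m^{1/3}<a$. Expanding about the minimizer gives $\max F\le Cah^2$. Approximating $F$ by the constant $\max F$ costs at most $Cah^3$.

In both cases the block costs at most
$$Ch^4+Ch\min(ah^2,a^2h^4/m). \tag{15}$$
The first terms sum to $O(h^3)$. So do the second terms over blocks with $a<32Lh$.

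Group the remaining blocks according to $\alpha\le a<2\alpha$, where $\alpha=2^i\cdot32Lh\le L$. For each $\alpha$, divide the line into cells of length $\alpha/(8L)$. Consider a cell that meets a block of this group, and enlarge it by $2h$ on each side. The enlarged cell contains every block that meets the original cell, and on it $3\alpha/4\le F''\le9\alpha/4$.

Let $y_0$ minimize $F$ on the enlarged cell. Strong convexity gives $F(y)\ge3\alpha(y-y_0)^2/8$ there. For a block of the group at distance between $jh$ and $(j+1)h$ from $y_0$, the second term in (15) is at most $C\alpha h^3/(1+j^2)$. The total for the cell is therefore at most $Ch^3$ times its length. The cells used lie in $[-1,2]$, and the bounds on $F''$ show that they have bounded overlap as $\alpha$ varies. This proves $K(F,F^*)\le Ch^3$.

Finally, on each block $F$ differs from a quadratic by at most $Ch^3\le CF$. Equivalence of norms on quadratics gives $\max_IF\le C\mu_I/h$. So the barycentre of $F$ on $I$ is at distance at least $h/C$ from both ends. The minimizer satisfies
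$$\langle F-F^*,w\rangle=0\qquad\text{for all }w\in V, \tag{16}$$
so $F^*$ has the same mass and barycentre on $I$. If $g^*$ has slope $b\ne0$ there, that barycentre is within $1/|b|+1/D$ of an end. Hence $|b|\le C/h$, and $F^*\asymp\mu_I/h$. ∎

**Notation for the estimation error.** The minimizer in (1) exists, because $\tau>0$ and (5) is a norm modulo constants. Write $\hat f=e^{\hat g}$, $u=\hat g-g^*$ and $U_I=\max_I|u|$. Define
$$\nu_I=\frac1n+\sup_w|\langle z-F,w\rangle|,\qquad \tau_I=\sup_w|\langle v,w\rangle|,$$
where $w$ ranges over the members of $V$ supported on $I$ with $|w|\le1$. Applying (2) to the sum of suitably signed maximizers gives $\sum_I\tau_I\le2\tau$.

Let $X_I=n\nu_I\ge1$. The supremum defining $\nu_I$ is over a two-dimensional space, and $\langle F-\bar f,1_I\rangle\le2/n$. The fourth-moment formula for sums of bounded independent variables therefore gives $\mathrm EX_I^4\le C(n\mu_I)^2$. Thus
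$$Z=h\sum_I\Big\{1+\frac{X_I^4}{(n\mu_I)^2}\Big\}\qquad\text{satisfies}\qquad \mathrm EZ\le C,\qquad \sum_I\frac{\nu_I^2}{\mu_I}\le Zh^3 .$$

Since $u$ is affine on $I$, we have $|u|\ge U_I/2$ on a fixed fraction of the block. By Lemma 7 and (16), for some $c_1>0$,
$$c_1\mu_I\rho(U_I)\le\langle\hat f-F^*,u1_I\rangle\le(\nu_I+\tau_I)U_I,\qquad \langle\hat f,1_I\rangle\le\mu_I+\nu_I+\tau_I. \tag{17}$$

**Blocks where the fit is too small.** Call $I$ *deep* if $\min_I\hat g<\min_Ig^*-1$, and *noisy* if $\nu_I>c_1\mu_I/2$. Put
$$Y=(3\log h-\min\hat g)_+ .$$
Let $g'$ equal $g^*$ on the deep blocks and $\hat g$ elsewhere. Then $\min g'\ge\max(\min\hat g,\,3\log h-C)$. Also $\max g'\le\max\hat g+C$, because $\max\hat g\ge0$. Hence $J(\hat g)-J(g')\ge Y-C$.

On deep blocks $U_I>1$. So (2), (16) and (17) give
$$\tau(Y-C)\le\sum_{\text{deep}}(\nu_I-c_1\mu_I)U_I\le-\frac{c_1}2\sum_{\text{deep}}\mu_IU_I+\sum_{\text{noisy}}\nu_IU_I. \tag{18}$$

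By Jensen's inequality, the average of $\hat g-3\log h$ on $I$ is at most $\log(n\langle\hat f,1_I\rangle)$. This function is affine and at least $-Y$, so it is at most $Y+2\log(n\langle\hat f,1_I\rangle)$. Also $|g^*-3\log h|\le C+\log(n\mu_I)$ on $I$. For a noisy block, (17) now yields
$$U_I\le Y+C+3\log(X_I+n\tau_I)\le Y+C+3\log X_I+3\tau_I/\nu_I .$$
On such a block, $X_I(1+\log X_I)\le X_I^2\le CX_I^4/(n\mu_I)^2$. It follows that, for a constant $C_2$,
$$\sum_{\text{noisy}}\nu_IU_I\le C_2Zh^3(1+Y)+6\tau .$$
The event $C_2Zh^3\le\tau$ has probability at least $1-C/t$. On this event, (18) gives
$$\sum_{\text{deep}}\mu_IU_I\le C\tau. \tag{19}$$

**Summing the losses.** Put $e_I=\nu_I^2/\mu_I+\tau_I$. On the same event, $\sum_Ie_I\le C\tau$.

If $U_I\le1$, the block contributes at most $C\mu_IU_I^2$ to $K(F^*,\hat f)$. By (17), this is at most $Ce_I$.

If $U_I>1$, then (17) gives $c_1\mu_I\le\nu_I+\tau_I$, and hence $\mu_I+\nu_I\le Ce_I$. The block contributes at most $\langle\hat f,1_I\rangle+\mu_I\max_I(-u)_+$. By Lemma 7, $-u\le C$ on blocks that are not deep. So the contribution is at most $Ce_I$, plus $\mu_IU_I$ if the block is deep.

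With (19), this proves $K(F^*,\hat f)\le C\tau$. Equation (16) gives the Pythagorean identity used by Barron and Sheu (1991), so
$$K(F,\hat f)=K(F,F^*)+K(F^*,\hat f)\le C\tau .$$

It remains to replace $F$ by $\bar f=F-h^3$. Where $\hat f\le\bar f$, this decreases the summand of $K$. Elsewhere, (3) bounds the new summand by $C(\sqrt F-\hat f^{1/2})^2+Ch^3$. Thus $K(\bar f,\hat f)\le CK(F,\hat f)+Ch^3\le C\tau$. ∎

### A.4 Proof of Proposition 3

Write $r=r_n\le1$. We use the bound of Kolmogorov and Tikhomirov (1959): the functions on a fixed interval whose derivatives of orders $0,\dots,\beta$ are bounded by $L$ can be covered by $\exp\{C(L/r)^{1/\beta}\}$ supremum-norm balls of radius $r\le L$.

Here $(L/r)^{1/\beta}=nr$. After averaging over bins, we obtain a list of at most $e^{Cnr}$ nonnegative vectors $q$, each with $\langle q\rangle\le1+2r$. Every feasible $w$ satisfies $w\le q\le w+2r$ for one of them.

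Markov's inequality, applied to the square root of the likelihood ratio, gives
$$\mathrm P\{\langle z,\log(q/\bar f)\rangle\ge0\}\le\big\langle\sqrt{q\bar f}\big\rangle^n\le\exp\{nr-nH^2(q,\bar f)/2\}.$$
The vector $q$ associated with $\tilde f$ satisfies the event on the left. By a union bound, it has $H^2(q,\bar f)\le Cr$ with probability at least $1-e^{-nr}$.

Since $H^2(q,\check f)\le\langle|q-\check f|\rangle\le4r$, we get $H^2(\bar f,\check f)\le Cr$. Finally $\bar f/\check f\le2L/r\le2n^2$, and (3) completes the proof. ∎

### A.5 Proof of Theorem 4

Write $J=J_k$ and $t=y-1/2$, so that $\bar f=12t^2+D^{-2}$ at the midpoints. Set
$$\epsilon=R_n^{1/3},\qquad \zeta=\frac1{n\epsilon^3},\qquad \tau_0=\epsilon^{k+3}=n^{-1/2}\zeta^{k+1/2}.$$
Then $\zeta=o(\epsilon)$, and $D\zeta\to\infty$ because $s\le3$.

For $\delta\ge\epsilon$, let $g_\delta=\log(12t^2+D^{-2}+\delta^2)$. We have
$$K(\bar f,e^{g_\delta})\le\Big\langle\frac{\delta^4}{\bar f+\delta^2}\Big\rangle\le C\delta^3,\qquad J(g_\delta)\le\int|g_\delta^{(k+1)}|\le C\delta^{-k}. \tag{20}$$

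We will use the discrete Taylor formula. On an interval $I$ of bins with total length $|I|$,
$$u=P+\sum_jD^k(\Delta^{(k+1)}u)_j\,b_j,\qquad \max_I|u-P|\le|I|^kJ_I(u). \tag{21}$$
Here $P$ is a polynomial of degree at most $k$. The sum runs over differences supported in $I$, and $J_I$ is the corresponding part of $J$. The nonrandom vectors $b_j(i)=\pm D^{-k}\binom{i-j-1}{k}1\{i>j+k\}$ are bounded by $|I|^k$ on $I$.

**The noise term.** Let $F=e^{g_\epsilon}$. Divide the bins into blocks of length between $\zeta$ and $2\zeta$. On each block $F$ varies by a bounded factor, and $\mu_I=\langle F,1_I\rangle$ satisfies $1/(n\epsilon)\le\mu_I\le C\zeta$.

By Bernstein's inequality, with probability tending to one,
$$|\langle z-\bar f,b1_I\rangle|\le C\sqrt{\mu_I\log n/n}\,\max_I|b|$$
for all blocks simultaneously. Here $b$ ranges over the $b_j$ and the $k+1$ monomials rescaled to the block. Work on this event. By (21) and equivalence of norms on polynomials, for every $u$,
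$$|\langle z-\bar f,u\rangle|\le\sum_I\mu_I\theta_I\operatorname{avg}_I|u|+C\tau_0\sqrt{\log n}\,J(u),\qquad \theta_I=C\sqrt{\frac{\log n}{n\mu_I}}=o(1).$$
For fixed $\eta>0$ and large $n$, we have $\theta_I|u|\le\eta\rho(u)+\theta_I^2/\eta$. The sum over blocks is therefore at most
$$C\eta\langle F,\rho(u)\rangle+C\eta^{-1}\epsilon^3\log n .$$

Take $u=g-g_\epsilon=(g-\log\bar f)-\log(F/\bar f)$. Where $|t|\ge\epsilon$, we have $F\le2\bar f$ and $0\le\log(F/\bar f)\le\epsilon^2/\bar f$. Hence
$$\langle F,\rho(u)1_{\{|t|\ge\epsilon\}}\rangle\le CK(\bar f,e^g)+C\epsilon^3 .$$
Where $|t|<\epsilon$, formula (21) on $\{|t|\le2\epsilon\}$ gives
$$|u|\le C\operatorname{avg}_{\epsilon\le t\le2\epsilon}|u|+C\epsilon^kJ(u).$$
Since $\rho(u)\le|u|\le1+\rho(u)$, these bounds imply
$$\langle F,\rho(u)\rangle\le C\{K(\bar f,e^g)+\epsilon^3+\tau_0J(u)\}.$$
Choose $\eta$ small and use (20). With $\lambda=C\log n$, we obtain for all $g$ simultaneously
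$$|\langle z-\bar f,g-g_\epsilon\rangle|\le\tfrac12K(\bar f,e^g)+\lambda\{\epsilon^3+\tau_0J(g)\}.$$

Now compare the objective (1) at $\hat g$ and at $g_\delta$, and apply the last inequality to both vectors. For every $\tau$ and every $\delta\ge\epsilon$,
$$\tfrac12K(\bar f,\hat f_\tau)+(\tau-\lambda\tau_0)J(\hat g)\le C\delta^3+C(\tau+\lambda\tau_0)\delta^{-k}+2\lambda\epsilon^3. \tag{22}$$

**Upper bound.** With probability tending to one, more than $k$ bins are nonempty. No nonzero polynomial of degree at most $k$ vanishes on all of them, so (1) has a minimizer for every $\tau>0$. Taking $\tau=\lambda\tau_0$ and $\delta=\epsilon$ in (22) gives $K(\bar f,\hat f_\tau)\le C\epsilon^3\log n$.

**Lower bound.** Let $r=\lceil C'n\epsilon^3/\log n\rceil$, where $C'$ is a large constant. Then $r\to\infty$ and $r=o(D)$. Let $W$ be spanned by $r$ disjoint translates $\psi_i$ of a fixed smooth bump, rescaled to width $1/(4r)$ and placed in $[0,1/4]$.

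We have $J(\psi_i)\le Cr^k$ and $\|\psi_i\|^2\asymp1/r$. By (2), $\|\Pi_Wv\|\le C\tau r^{k+1}$ for every $\tau$. By Lemma 5(b), with probability tending to one, $\|\Pi_W(z-\bar f)\|^2\ge3r/(8n)$. Work on this event as well.

Suppose that some $\tau$ gives $H^2(\bar f,\hat f_\tau)<\epsilon^3/\log n$. By Lemma 5(a), $\|\hat f_\tau-\bar f\|^2\le(C/C')\,r/n$. For large $C'$, the triangle inequality then forces
$$\tau\ge c'n^{-1/2}r^{-k-1/2}\ge c''\tau_0(\log n)^{3/2}$$
for positive constants $c'$ and $c''$. Taking $\delta=\epsilon(\log n)^{1/3}$ in (22) now gives $\epsilon^kJ(\hat g)=o(1)$.

Consider the grid points $t=\epsilon x$ with $1\le x\le2$. By (21), $\hat g-2\log\epsilon$ is uniformly within $o(1)$ of a polynomial of degree at most $k$ in $x$. On the other hand, the Hellinger bound shows that the average of $\{(\hat f_\tau/\bar f)^{1/2}-1\}^2$ over these points is $O(1/\log n)$. Hence
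$$\hat g-2\log\epsilon=\log(12x^2)+o(1)$$
at all but a vanishing fraction of them.

Choose one such point in each of $k+2$ fixed, separated subintervals of $[1,2]$. The divided difference of order $k+1$ at these points vanishes for the polynomial. For $\log(12x^2)$ it is bounded away from zero, by the mean value theorem. This is a contradiction for large $n$. ∎
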